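\documentclass[11pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fu}{\overline{f}}
\newcommand{\fl}{\underline{f}}
\newcommand{\Fu}{\overline{F}}
\newcommand{\Fl}{\underline{F}}

\title{Fair Allocation with Initial Utilities:\\ One Witness Suffices for Additive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When indivisible resources are divided among agents with different initial utilities, a worse-off agent should receive some extra resources that a better-off agent may not object to. For nonnegative additive utilities, Boehmer and Kreisel formalized this as minimum-EF1-init and showed that a complete allocation satisfying it always exists. Their notion bounds the value of the extra resources by the gap in initial utility, but each extra resource may be valued by a different agent. They asked whether one agent can be required to value the whole set. We show that the answer is yes, for any number of agents with nonnegative additive utilities. In fact, a single witness serves for all comparisons that a given agent makes with worse-off agents, the witnesses come from one ranking of the agents, and the resource removed from a bundle is the same for all observers. For rational inputs, we compute such an allocation in polynomial time. We also show that round-robin cannot give this guarantee, whatever head starts the agents receive, and that neither the set of eligible witnesses nor the bound on the extra resources can be reduced.
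\end{abstract}

\section{Introduction}

Envy-freeness up to one resource (EF1) is a standard fairness requirement for indivisible resources \citep{lipton,budish,survey}. It compares only the bundles that agents receive. In a support program, however, recipients start from different positions, and the purpose of the program may be to bring their final positions closer together. A recipient who starts lower should then receive more, and a fairness notion has to say how much more.

\citet{bk} model this by giving every agent $i$ an \emph{initial utility} $b_i$ in addition to an additive utility function $u_i$. They show that adding the initial utilities to the two sides of the EF1 inequality gives a notion that complete allocations cannot always satisfy. The reason is that agents may disagree about how many resources it takes to close a gap. Their remedy, \emph{minimum-EF1-init} (min-EF1-init), keeps this inequality when $i$ looks at an agent who starts at least as high. When $i$ looks at an agent $j$ who starts lower, a set $X^*$ of $j$'s resources is exempt from the comparison, provided that
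\begin{equation}\label{eq:item}
  \sum_{r\in X^*}\ \min_{k\colon b_k<b_i} u_k(\{r\})<b_i-b_j .
\end{equation}
Their main theorem is that a variant of round-robin finds a complete min-EF1-init allocation in polynomial time.

In \eqref{eq:item}, every resource may be valued by a different agent. A set $X^*$ can therefore pass the test although \emph{every} agent values it far above the gap that it is supposed to close. This cannot happen if we exchange the sum and the minimum:
\begin{equation}\label{eq:bundle}
  \min_{k\colon b_k<b_i} u_k(X^*)<b_i-b_j .
\end{equation}
Now some agent who starts below $i$, a \emph{witness}, confirms that $X^*$ does not overcompensate $j$. \citet[Section~4.1]{bk} state this strengthening, which they credit to an anonymous reviewer, and leave open whether it can always be satisfied.

\subsection{Our Contributions}

We answer this question positively. As in the original model, utilities are nonnegative and additive, and there is no restriction on the number of agents or on their initial utilities.

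In Section~\ref{sec:attempt}, we show that a different algorithm is needed. Already for three agents, no choice of head starts makes round-robin satisfy the strengthened notion. This remains true if the bound in \eqref{eq:bundle} is multiplied by any constant and any constant number of resources may be removed in that comparison (Proposition~\ref{prop:rr}).

In Section~\ref{sec:main}, we introduce \emph{ranked-EF1-init}, which asks for more than \eqref{eq:bundle}. There must be one ranking of the agents such that, for every $i$, the top-ranked agent among those who start below $i$ is a witness for all $j$ with $b_j<b_i$. In addition, the resource removed from a bundle may not depend on the observer. Our main result (Theorem~\ref{thm:main}) is that a complete ranked-EF1-init allocation always exists and, for rational inputs, can be found in polynomial time. The guarantee \eqref{eq:bundle} is tight in two respects: it becomes unsatisfiable if any one agent is dropped from the minimum, or if $b_i-b_j$ is replaced by a smaller number (Proposition~\ref{prop:tight}).

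Our algorithm closes all gaps in initial utility at the same time, by letting agents pick at different rates. The main difficulty is to choose the rates so that this process ends exactly when the resources run out. We do so with a discrete intermediate value argument.

\subsection{Related Work}

The closest work is that of \citet{bk}, from whom we take the model, the exempt sets and the question. To our knowledge, their theorem is the strongest envy-based guarantee known for general additive instances of this model. Unequal starting positions also arise when a given partial allocation has to be extended \citep{hv,deligkas,bentert}. Those papers mainly study the complexity of reaching classical fairness notions.

We use several known ideas about picking sequences. Letting agents pick in proportion to weights, and discounting each agent's first pick, is how \citet{cisz} obtain weighted EF1. Our estimates in Lemma~\ref{lem:value} are in the spirit of the continuous analysis of such sequences by \citet{llw} and \citet{wzz}. Rates that change over time appear in the eating procedures of \citet{bm}. The proof of Lemma~\ref{lem:stable} starts from the fact that nested sets of available resources stay nested under a picking sequence, which \citet{css} use to prove monotonicity properties. Removing the same resource for all observers is the strong form of EF1 considered by \citet{cfsv}. What we add is the choice of rates, the two clocks that determine when the rates change, and the search that makes the allocation complete.

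\section{Preliminaries}

We write $[a]\coloneqq\{1,\dots,a\}$. An instance has agents $A=[n]$ and a set $R$ of $m\geq1$ indivisible resources. Agent $i$ has a utility $u_i(r)\geq0$ for each $r\in R$, and $u_i(X)\coloneqq\sum_{r\in X}u_i(r)$. An \emph{allocation} $\mathcal X=(X_1,\dots,X_n)$ consists of pairwise disjoint subsets of $R$. It is \emph{complete} if their union is $R$. A \emph{picking sequence} is a list of agents who, one after another, take a most valuable resource from the \emph{pool} of resources not yet taken.

\paragraph{Initial Utilities}
Agent $i$ has an initial utility $b_i\geq0$. Let $c_1<\dots<c_t$ be the distinct initial utilities. The \emph{level} $\ell(i)$ of $i$ is defined by $b_i=c_{\ell(i)}$, and $L_{\leq g}\coloneqq\{i\in A\mid \ell(i)\leq g\}$.

\begin{definition}[\citealp{bk}]\label{def:min}
An allocation is \emph{min-EF1-init} if the following holds for all $i,j\in A$ with $X_j\neq\emptyset$.
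\begin{itemize}
\item[(C1)] If $b_i\leq b_j$, some $r\in X_j$ satisfies $b_i+u_i(X_i)\geq b_j+u_i(X_j\setminus\{r\})$.
\item[(C2)] If $b_i>b_j$, some $r\in X_j$ and $X^*\subseteq X_j$ satisfy \eqref{eq:item} and $u_i(X_i)\geq u_i(X_j\setminus(X^*\cup\{r\}))$.
\end{itemize}
We call the allocation \emph{bundle-EF1-init} if this holds with \eqref{eq:bundle} in place of \eqref{eq:item}.
\end{definition}

Since \eqref{eq:bundle} implies \eqref{eq:item}, bundle-EF1-init implies min-EF1-init.

\section{A First Attempt: Round-Robin with Head Starts}\label{sec:attempt}

The algorithm of \citet{bk} runs round-robin on the lowest level and admits the next level once all current participants have reached its initial utility. One might try to obtain \eqref{eq:bundle} by admitting agents at better times. We show that this cannot work.

Call a picking sequence \emph{staggered} if, for all distinct agents $i$ and $j$, any two picks of $i$ that come after the first pick of $j$ have a pick of $j$ between them. This covers round-robin with arbitrary times of admission, and in particular the algorithm just described.

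\begin{proposition}\label{prop:rr}
For every integer $\kappa\geq1$, there is an instance with three agents and $b_1<b_2<b_3$ with the following property. Let $\mathcal X$ be a complete allocation that results from a staggered picking sequence and satisfies (C1). Then $X_1\neq\emptyset$, and all $X^*,Y\subseteq X_1$ with $|Y|\leq\kappa$ and $u_3(X_3)\geq u_3(X_1\setminus(X^*\cup Y))$ satisfy
\[
  u_k(X^*)\geq\kappa\,(b_3-b_1)\qquad\text{for every }k\in A .
\]
\end{proposition}

\begin{proof}
Let $q=8\kappa$ and $(b_1,b_2,b_3)=(0,2q,4q)$. There are $q$ red and $2q^2$ blue resources. Agents $1$ and $3$ value red resources at $2$ and blue ones at $1$. Agent $2$ values red resources at $q$ and blue ones at $0$. Thus all red resources are picked before any blue one.

Let $a$ be the number of picks that agent $1$ makes while agent $2$ has not yet picked. We claim that $a\geq q-1$. If $X_2=\emptyset$, then (C1) for the pair $(2,3)$ forces $X_3=\emptyset$, so $a=m$. Otherwise, map each later pick of agent $1$ to the most recent pick of agent $2$. The map is injective because the sequence is staggered, so $u_1(X_1)\leq2a+u_1(X_2)$. By (C1) for the pair $(1,2)$, we have $u_1(X_1)\geq2q+u_1(X_2)-2$, and the claim follows.

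Hence agent $2$ gets at most one red resource. So $b_2+u_2(X_2)\leq3q<b_3$, and (C1) forces $X_3=\emptyset$. Any two picks of agent $2$ are separated by a pick of agent $1$, so $2|X_2|-1\leq m-a\leq2q^2+1$. It follows that $X_1$ contains at least $q-1$ red and at least $q^2-1$ blue resources.

Agent $3$ has nothing and values every resource positively, so $X^*\supseteq X_1\setminus Y$. Therefore $u_1(X^*)=u_3(X^*)\geq q^2-1-\kappa$ and $u_2(X^*)\geq q(q-1-\kappa)$. Both bounds are at least $q^2/2=\kappa(b_3-b_1)$.
\end{proof}

In particular, the min-EF1-init allocation computed by \citet{bk} can miss \eqref{eq:bundle} by an arbitrarily large factor. The trouble is that the lower gap is filled with red resources and the upper gap with blue ones. Each part has a witness, but their union has none. This suggests filling all gaps at the same time.

\section{A Satisfiable Notion with a Single Witness}\label{sec:main}

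We define our notion in Section~\ref{sub:def}, give the algorithm in Section~\ref{sub:alg}, and prove its correctness in Section~\ref{sub:proof}.

\subsection{Ranked EF1 with Initial Utilities}\label{sub:def}

Under bundle-EF1-init, the witness may change from one bundle to the next. This lets two agents vouch for each other.

\begin{example}\label{ex:vouch}
Let $(b_1,b_2,b_3)=(0,0,1)$. Agents $1$ and $2$ hold $50$ resources each, and agent $3$ holds none. Each of agents $1$ and $2$ values her own resources at $1$ and all others at $0$. Agent $3$ values all resources at $1$. This allocation is bundle-EF1-init, because agent $2$ is a witness for $X_1$ and agent $1$ is a witness for $X_2$. Yet each of them thinks that she herself has been overcompensated.
\end{example}

We exclude this by fixing the witnesses through a ranking. Given a linear order $\succeq$ on $A$ and an agent $i$ with $\ell(i)\geq2$, let $w(i)$ be the $\succeq$-largest agent among those with initial utility less than $b_i$.

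\begin{definition}\label{def:ranked}
An allocation is \emph{ranked-EF1-init} if there are a linear order $\succeq$ on $A$ and a resource $r_j$ in each nonempty bundle $X_j$ such that the following holds for all $i,j\in A$ with $X_j\neq\emptyset$.
\begin{itemize}
\item[(R1)] If $b_i\leq b_j$, then $b_i+u_i(X_i)\geq b_j+u_i(X_j\setminus\{r_j\})$.
\item[(R2)] If $b_i>b_j$, then some $X^*\subseteq X_j$ satisfies $u_i(X_i)\geq u_i(X_j\setminus(X^*\cup\{r_j\}))$ and
\[
  u_k(X^*)<b_i-b_j\qquad\text{for every agent }k\succeq w(i).
\]
\end{itemize}
\end{definition}

Taking $k=w(i)$ shows that ranked-EF1-init implies bundle-EF1-init. The converse fails in Example~\ref{ex:vouch}, where (R2) is violated for $i=3$ and $j=w(3)$. If $i\succeq w(i)$, we may also take $k=i$. Such an agent satisfies the unrelaxed inequality of (R1) towards every nonempty bundle.

Before turning to existence, we show that \eqref{eq:bundle} leaves no room in the choice of eligible witnesses or in the bound. The construction generalizes an example of \citet[Section~4.1]{bk}, which shows that $j$ cannot always be her own witness.

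\begin{proposition}\label{prop:tight}
Fix any initial utilities and agents $i,j,k$ with $b_j,b_k<b_i$, where $k=j$ is allowed. Let $\gamma\coloneqq b_i-\max\{b_j,b_k\}$ and $0<\delta\leq\gamma/4$. There is an instance with these initial utilities and identical resources in which every complete min-EF1-init allocation has $X_j\neq\emptyset$ and the following property. Whenever $r\in X_j$ and $X^*\subseteq X_j$ satisfy $u_i(X_i)\geq u_i(X_j\setminus(X^*\cup\{r\}))$, we have
\[
  u_k(X^*)\geq\gamma-3\delta\qquad\text{and}\qquad u_a(X^*)\geq b_i-b_j\quad\text{for all }a\neq k .
\]
\end{proposition}

\begin{proof}
Let $V\coloneqq\max_a b_a$, so that $V>\delta$. Agent $k$ values every resource at $\delta$, and all other agents value every resource at $V$. Take $m>n(1+V/\delta)$, and write $n_a\coloneqq|X_a|$. As all utilities are at least $\delta$, conditions (C1) and (C2) give
\begin{equation}\label{eq:sizes}
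  n_{a'}\leq n_a+1+\max\{0,b_a-b_{a'}\}/\delta\qquad\text{for all }a,a'\in A .
\end{equation}
The largest bundle has more than $1+V/\delta$ resources, so no bundle is empty. Then (C1) for the pair $(k,i)$ yields $n_k\geq n_i-1+(b_i-b_k)/\delta$. Together with \eqref{eq:sizes} for $(a,a')=(j,k)$, this gives $n_j\geq n_i-2+\gamma/\delta$. Hence $|X^*|\geq n_j-n_i-1\geq\gamma/\delta-3\geq1$, which implies both claims.
\end{proof}

Thus each agent who starts below $i$ can be the only possible witness for the pair $(i,j)$. Taking $k=j$ and $\delta$ small shows that the bound $b_i-b_j$ cannot be replaced by a smaller number that depends only on the initial utilities.

\subsection{A Picking Algorithm Guaranteeing Ranked EF1 with Initial Utilities}\label{sub:alg}

\paragraph{Idea}
We first describe the algorithm informally. Choose a \emph{water line} $B$, and cut the interval below it into \emph{layers} at the values $c_1,\dots,c_t$. All layers open at time $0$. Each agent picks at a rate equal to the total thickness of the open layers above her initial utility. Let $f_k(s)$ be the utility of agent $k$ for the best resource available at time $s$, and call $\int_0^s f_k$ her \emph{clock}. A layer of thickness $d$ that closes at time $s$ gives $k$ roughly $d\int_0^s f_k$ if she lies beneath it. In her eyes, it gives no other agent much more. So $k$ regards the layer as filled when her clock reaches $1$, and this moment is the same for all layers. We close a layer when the clocks of all agents beneath it have reached $1$. The slowest agent below $i$ then regards no layer below $i$ as overfilled, and she is our witness.

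It remains to make the number of picks exactly $m$. A small change of $B$ may reorder two picks. This changes the clocks, and hence the closing times and many later picks. We therefore give each agent two clocks. The fast clock uses the last resource she took, and the slow clock uses the best resource left. Any closing time between those prescribed by the fast and the slow clocks is acceptable. We will see that if a single pick is moved, the old and the new range of acceptable closing times overlap. This allows us to change the process one pick at a time.

\paragraph{Preprocessing}
The formal construction uses integers.

\begin{lemma}\label{lem:normal}
To prove that complete ranked-EF1-init allocations always exist, it suffices to consider instances in which all $b_i$ are integers and all $u_i(r)$ are positive integers. For rational inputs, the reduction takes polynomial time.
\end{lemma}

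\begin{proof}
Whether an allocation is ranked-EF1-init depends only on the signs of the linear forms with coefficients in $\{-1,0,1\}$ in the numbers $b_i$ and $u_i(r)$. Prescribing all these signs gives a finite homogeneous system of linear equations and strict inequalities with integer coefficients. It has a real solution, hence a rational one, hence an integer one. For rational inputs, we simply multiply by a common denominator.

Given an integer instance, let $b'_i\coloneqq(m+1)b_i$ and $u'_i(r)\coloneqq(m+1)u_i(r)+1$. Suppose that (R1) and (R2) hold for the new instance. In the old instance, each of their weak inequalities has the form $\Phi\geq0$ with $\Phi$ an integer. In the new instance, it reads $(m+1)\Phi+e\geq0$ for some $e\leq|X_i|\leq m$, which implies $\Phi\geq0$. The strict inequalities carry over because $(m+1)u_k(X^*)\leq u'_k(X^*)$.
\end{proof}

From now on, we consider such an instance and set
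\begin{gather*}
  U\coloneqq\max_{i,r}u_i(r),\qquad C\coloneqq c_{t+1}\coloneqq c_t+m,\qquad K\coloneqq8C^2U,\\
  M\coloneqq n(m+1),\qquad \theta\coloneqq1-\frac1{2C},\qquad \varepsilon\coloneqq\frac{2C}{K}.
\end{gather*}
Time is divided into $K$ steps. The clocks run up to $\theta$ instead of $1$, which leaves room for rounding errors of size
\begin{equation}\label{eq:errors}
  \varepsilon U=\frac1{4C}\qquad\text{and}\qquad\frac UK\leq\frac1{8C}.
\end{equation}
We add to the pool $M$ \emph{dummy} resources, which every agent values at $1$. Each agent breaks ties by a fixed order that places the resources of $R$ before the dummies. So no dummy is picked until $R$ is exhausted.

\paragraph{Plans}
A \emph{plan} is a vector $z=(z_0,\dots,z_{t-1})\in\{0,\dots,K\}^t$, and we always put $z_t\coloneqq K$. Its water line is $B(z)\coloneqq Cz_0/K$. Layer $g\in[t]$ closes after step $z_g$, and its thickness $d_g(z)$ is the length of $[c_g,c_{g+1}]\cap[0,B(z)]$. The \emph{credit} of agent $j$ after step $s\in\{0,\dots,K\}$ is
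\[
  W_j(s;z)\coloneqq\frac1K\sum_{g=\ell(j)}^{t}d_g(z)\min\{s,z_g\}.
\]
It is nondecreasing in $s$ and in every coordinate of $z$.

\paragraph{Controls}
Changing a plan by one unit may move several picks. To move only one, we give each potential pick its own copy of the plan and update the copies one at a time. A \emph{ticket} is a pair $(j,q)$ with $j\in A$ and $q\in\{0,\dots,m\}$. We number the tickets $0,\dots,M-1$ and identify them with their numbers. A \emph{control} is a vector $p=(p_0,\dots,p_{t-1})\in\{0,\dots,KM\}^t$. It assigns to ticket $\sigma$ the plan $z^\sigma$ given by
\begin{equation}\label{eq:plans}
  z^\sigma_0\coloneqq\Big\lfloor\frac{p_0+\sigma}{M}\Big\rfloor,\qquad
  z^\sigma_g\coloneqq\max_{h\in[g]}\Big\lfloor\frac{p_h+\sigma}{M}\Big\rfloor\quad\text{for }g\in[t-1].
\end{equation}
In the \emph{execution} of $p$, ticket $\sigma=(j,q)$ is \emph{served} in the first step $s\in[K]$ with $W_j(s;z^\sigma)>q$, if there is one. When it is served, $j$ picks her favorite resource from the pool. Within a step, tickets are served in the order of their numbers. Let $N(p)$ be the total number of picks. Since $N(p)\leq M$, the pool never becomes empty. We call $p$ \emph{short} if $N(p)<m$ and \emph{long} otherwise.

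\paragraph{Clocks}
Fix a control $p$, an agent $k$ and $s\in\{0,\dots,K\}$. Let $\fu_k(s)$ be the utility of $k$ for her last pick in steps $1,\dots,s$, or $U$ if she has not picked yet. Let $\fl_k(s)$ be her utility for the best resource in the pool after step $s$. Both functions are nonincreasing, and $1\leq\fl_k\leq\fu_k\leq U$. Her fast and slow clocks are
\[
  \Fu_k(s)\coloneqq\frac1K\sum_{s'=1}^{s}\fu_k(s')\qquad\text{and}\qquad\Fl_k(s)\coloneqq\frac1K\sum_{s'=1}^{s}\fl_k(s').
\]
Let $\alpha_k(p)$ be the first step with $\Fu_k(s)\geq\theta$, and let $\beta_k(p)$ be the first step with $\Fl_k(s)\geq\theta$. As $\Fl_k(K)\geq1$, both exist, and $1\leq\alpha_k(p)\leq\beta_k(p)\leq K$.

\paragraph{The Search}
Write $p_{<g}\coloneqq(p_0,\dots,p_{g-1})$. For a prefix $\pi$ of length $g\in[t-1]$, let $\hat\pi$ be the control obtained by setting all missing coordinates to $KM$. Under $\hat\pi$, the layers $g,\dots,t$ stay open until the end. Define
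\[
  I(\pi)\coloneqq\Big\{y\in\mathbb Z\ \Big|\ M\max_{k\in L_{\leq g}}\alpha_k(\hat\pi)\leq y\leq M\max_{k\in L_{\leq g}}\beta_k(\hat\pi)\Big\}.
\]
This is a nonempty interval in $\{0,\dots,KM\}$.

\begin{definition}
A control $p$ is \emph{admissible} if $p_g\in I(p_{<g})$ for all $g\in[t-1]$.
\end{definition}

For a nonempty prefix $\pi$, let $\textsc{Extend}(\pi)$ be the control obtained by repeatedly appending to the current prefix $\pi'$ the number $\min I(\pi')$. Algorithm~\ref{alg:main} maintains a short and a long admissible control and moves them together, one coordinate at a time.

\begin{algorithm}[t]
\caption{Layered Picking with Initial Utilities}\label{alg:main}
\begin{algorithmic}[1]
\State $p^-\gets\textsc{Extend}(0)$; \ $p^+\gets\textsc{Extend}(KM)$
\State $\textsc{Bisect}(0)$\label{line:first}
\For{$g=1,\dots,t-1$}
  \State Choose $y\in I(p^-_{<g})\cap I(p^+_{<g})$.\label{line:common}
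  \State $x^-\gets\textsc{Extend}(p^-_{<g},y)$; \ $x^+\gets\textsc{Extend}(p^+_{<g},y)$
  \If{$x^-$ is long}
    \State $p^+\gets x^-$; \ $\textsc{Bisect}(g)$
  \ElsIf{$x^+$ is short}
    \State $p^-\gets x^+$; \ $\textsc{Bisect}(g)$
  \Else
    \State $p^-\gets x^-$; \ $p^+\gets x^+$
  \EndIf
\EndFor
\State \Return the allocation produced by the execution of $p^+$
\Statex
\Procedure{Bisect}{$g$}
  \While{$|p^-_g-p^+_g|>1$}
    \State $x\gets\textsc{Extend}\big(p^-_{<g},\lfloor(p^-_g+p^+_g)/2\rfloor\big)$
    \State \textbf{if} $x$ is short \textbf{then} $p^-\gets x$ \textbf{else} $p^+\gets x$
  \EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Every instance with nonnegative additive utilities and arbitrary initial utilities has a complete ranked-EF1-init allocation, and hence a complete bundle-EF1-init allocation. For rational inputs encoded in binary, Algorithm~\ref{alg:main}, applied after Lemma~\ref{lem:normal}, computes one in polynomial time.
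\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof}

We first collect estimates for a single execution (Section~\ref{subsub:obs}). We then compare the executions of two close controls (Section~\ref{subsub:stable}). Finally, we show that an admissible control with exactly $m$ picks gives a fair allocation, and that the algorithm finds such a control (Section~\ref{subsub:final}).

\subsubsection{Notation and Initial Observations}\label{subsub:obs}

Fix a control $p$, and let $z\coloneqq z^0$ be the plan of ticket $0$. We abbreviate $d_g\coloneqq d_g(z)$ and $W_j(s)\coloneqq W_j(s;z)$. Let $X_j$ be the set of resources that $j$ picks, and let $N_j(s)$ be the number of her picks in steps $1,\dots,s$. By \eqref{eq:plans},
\begin{equation}\label{eq:near}
  z_g\leq z^\sigma_g\leq z_g+1\qquad\text{for all tickets $\sigma$ and all }g\in\{0,\dots,t\}.
\end{equation}

Admissibility refers to the clocks of other executions. The first lemma transfers it to the execution of $p$ itself.

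\begin{lemma}\label{lem:closing}
If $p$ is admissible, then for all $g\in[t-1]$,
\[
  \max_{k\in L_{\leq g}}\alpha_k(p)\leq z_g\leq\max_{k\in L_{\leq g}}\beta_k(p).
\]
\end{lemma}

\begin{proof}
Let $\pi\coloneqq p_{<g}$ and $y_g\coloneqq\lfloor p_g/M\rfloor$. Since $p_g\in I(\pi)$,
\begin{equation}\label{eq:closing}
  \max_{k\in L_{\leq g}}\alpha_k(\hat\pi)\leq y_g\leq\max_{k\in L_{\leq g}}\beta_k(\hat\pi).
\end{equation}
The plans that $p$ and $\hat\pi$ assign to a ticket agree in the coordinates $0,\dots,g-1$, and all their other coordinates are at least $y_g$. Hence they give the same credits for $s\leq y_g$, and the two executions agree in steps $1,\dots,y_g$. These steps determine whether $\alpha_k\leq y_g$ and whether $\beta_k\geq y_g$. So \eqref{eq:closing} also holds with $p$ in place of $\hat\pi$. The lemma follows because $z_g=\max\{y_1,\dots,y_g\}$ and the sets $L_{\leq g}$ grow with $g$.
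\end{proof}

Next, the number of picks of an agent follows her credit.

\begin{lemma}\label{lem:count}
If $N(p)=m$, then $W_j(s)\leq N_j(s)\leq1+W_j(s-1)+\varepsilon$ for all $j\in A$ and $s\in[K]$.
\end{lemma}

\begin{proof}
By \eqref{eq:near}, every ticket $(j,q)$ with $q<W_j(s)$ is served by step $s$. Since $N_j(s)\leq m$, the pairs $(j,0),\dots,(j,N_j(s))$ are tickets. They cannot all have been served by step $s$, so $W_j(s)\leq N_j(s)$.

For the upper bound, we may assume $N_j(s)\geq1$. Then some ticket $\sigma=(j,q)$ with $q\geq N_j(s)-1$ is served by step $s$, so $N_j(s)-1<W_j(s;z^\sigma)$. By \eqref{eq:near}, we have $\min\{s,z^\sigma_g\}\leq\min\{s-1,z_g\}+1$ and $d_g(z^\sigma)\geq d_g$. Therefore
\[
  W_j(s;z^\sigma)\leq W_j(s-1)+\sum_{g=1}^t\big(d_g(z^\sigma)-d_g\big)+\frac1K\sum_{g=1}^td_g(z^\sigma).
\]
The first sum is at most $B(z^\sigma)-B(z)\leq C/K$, and the second sum is at most $C$. So the right-hand side is at most $W_j(s-1)+\varepsilon$.
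\end{proof}

We now turn counts into utilities. For a set $G\subseteq[t]$ of layers, let
\[
  D_G(s)\coloneqq\frac1K\sum_{g\in G}d_g\min\{s,z_g\}.
\]
We say that a set $Y$ of picked resources is \emph{covered} by $G$ if, for every $s\in[K]$, at most $D_G(s-1)+\varepsilon$ of its elements are picked in steps $1,\dots,s$.

\begin{lemma}\label{lem:value}
Let $N(p)=m$ and $k\in A$.
\begin{enumerate}
\item[(a)] We have $u_k(X_k)\geq\sum_{g=\ell(k)}^td_g\,\Fu_k(z_g)$.
\item[(b)] If $Y$ is covered by $G$, then $u_k(Y)\leq\sum_{g\in G}d_g\,\Fl_k(z_g)+\varepsilon U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Delta Q(s)\coloneqq Q(s)-Q(s-1)$. Let $a_1\geq\dots\geq a_K\geq a_{K+1}\coloneqq0$. If $Q(0)=0$, summation by parts gives $\sum_{s=1}^Ka_s\Delta Q(s)=\sum_{s=1}^K(a_s-a_{s+1})Q(s)$. Consequently, if $Q(0)=Q'(0)=0$ and $Q(s)\leq Q'(s)+\delta$ for all $s\in[K]$, then
\begin{equation}\label{eq:abel}
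  \sum_{s=1}^Ka_s\Delta Q(s)\leq\sum_{s=1}^Ka_s\Delta Q'(s)+\delta a_1 .
\end{equation}

(a) Every resource that $k$ picks in step $s$ is worth at least $\fu_k(s)$ to her. By Lemma~\ref{lem:count} and \eqref{eq:abel} with $\delta=0$,
\[
  u_k(X_k)\geq\sum_{s=1}^K\fu_k(s)\Delta N_k(s)\geq\sum_{s=1}^K\fu_k(s)\Delta W_k(s)=\sum_{g=\ell(k)}^td_g\,\Fu_k(z_g).
\]

(b) Every resource picked in step $s$, by any agent, is worth at most $a_s\coloneqq\fl_k(s-1)$ to $k$. Let $Q(s)$ count the elements of $Y$ picked in steps $1,\dots,s$. Let $Q'(0)\coloneqq0$ and $Q'(s)\coloneqq D_G(s-1)$ for $s\in[K]$. By \eqref{eq:abel} with $\delta=\varepsilon$,
\[
  u_k(Y)\leq\sum_{s=1}^Ka_s\Delta Q(s)\leq\sum_{s=1}^{K-1}\fl_k(s)\Delta D_G(s)+\varepsilon U\leq\sum_{g\in G}d_g\,\Fl_k(z_g)+\varepsilon U.\qedhere
\]
\end{proof}

\subsubsection{The Overlap Lemma}\label{subsub:stable}

Call two integer vectors of the same length \emph{close} if they are equal or differ by one in a single coordinate. The following lemma is the reason for using two clocks. The fast clock of an execution is never behind the slow clock of a close execution.

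\begin{lemma}[Overlap Lemma]\label{lem:stable}
If $p$ and $p'$ are close controls, then $|N(p)-N(p')|\leq1$ and $\alpha_k(p)\leq\beta_k(p')$ for all $k\in A$. Consequently, $I(\pi)\cap I(\pi')\neq\emptyset$ for any two close prefixes $\pi,\pi'$ of length $g\in[t-1]$.
\end{lemma}

\begin{proof}
Raising $p_h$ by one changes $\lfloor(p_h+\sigma)/M\rfloor$ for exactly one $\sigma\in\{0,\dots,M-1\}$. Hence there is a ticket $\sigma$ such that every other ticket has the same plan under $p$ and $p'$. Each of these other tickets is served in the same step of both executions, or in neither. This gives $|N(p)-N(p')|\leq1$.

Let $E$ and $E'$ be the two executions. Let $E^\circ$ be the picking sequence that serves the other tickets in the same way and omits $\sigma$. We run all three on a common timeline, consisting of the pairs (step, ticket number) in lexicographic order. Let $S$, $S'$ and $S^\circ$ be their current pools.

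Until $E$ serves $\sigma$, we have $S=S^\circ$. From then on, $S$ is $S^\circ$ with one resource removed. Indeed, suppose that $S=S^\circ\setminus\{r\}$ and that some agent picks from both pools. If her favorite in $S^\circ$ is not $r$, she takes the same resource from both. If it is $r$, the new $S^\circ$ is the old $S$, and $S$ loses one resource. The same argument applies to $E'$. Thus, at all times,
\begin{equation}\label{eq:pools}
  S'\subseteq S^\circ\qquad\text{and}\qquad|S'\setminus S|\leq|S^\circ\setminus S|\leq1 .
\end{equation}

Fix $k\in A$ and $s\in[K]$, and let $v$ be the value of $\fu_k(s)$ in $E$. Call a resource \emph{large} if $k$ values it at more than $v$. We claim that $S'$ contains no large resource after step $s$. If $k$ has not picked in $E$ by step $s$, then $v=U$ and no resource is large. Otherwise, let $\tau$ be the ticket of her last pick in steps $1,\dots,s$ of $E$. Consider the moment just before $E$ serves $\tau$. At this moment, $S$ contains no large resource.

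\emph{Case 1 ($\tau=\sigma$).} Then $S'\subseteq S^\circ=S$, so $S'$ contains no large resource either.

\emph{Case 2 ($\tau\neq\sigma$).} By \eqref{eq:pools}, the pool $S'$ contains at most one large resource. Execution $E'$ serves $\tau$ at the same moment, and $k$ takes this resource if it exists.

As pools only shrink, the claim follows. So $\fl_k(s)$ in $E'$ is at most $\fu_k(s)$ in $E$ for every $s$, and therefore $\alpha_k(p)\leq\beta_k(p')$.

Finally, if $\pi$ and $\pi'$ are close, then so are $\hat\pi$ and $\hat\pi'$. Applying the inequality in both directions gives $\min I(\pi)\leq\max I(\pi')$ and $\min I(\pi')\leq\max I(\pi)$. Hence the two intervals intersect.
\end{proof}

\subsubsection{Putting the Pieces Together}\label{subsub:final}

\begin{lemma}\label{lem:fair}
If $p$ is admissible and $N(p)=m$, then the execution of $p$ produces a complete ranked-EF1-init allocation of $R$.
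\end{lemma}

\begin{proof}
The $m$ picks are exactly the resources of $R$, so the allocation is complete. We use the notation of Section~\ref{subsub:obs} and write $\alpha_k$ and $\beta_k$ for $\alpha_k(p)$ and $\beta_k(p)$. Choose $\succeq$ so that $k\succeq k'$ implies $\beta_k\geq\beta_{k'}$. For each $j$ with $X_j\neq\emptyset$, let $r_j$ be the first pick of $j$. Fix $i,j\in A$ with $X_j\neq\emptyset$.

\emph{Case 1 ($b_i\leq b_j$).}
Some ticket $\sigma$ of $j$ is served, so $W_j(K;z^\sigma)>0$. This requires $B(z^\sigma)>b_j$, that is, $z^\sigma_0>Kb_j/C$. Since $Kb_j/C$ is an integer, \eqref{eq:near} gives $B(z)\geq b_j$. Hence $d_g=c_{g+1}-c_g$ for all $g<\ell(j)$.

By Lemma~\ref{lem:count}, the set $X_j\setminus\{r_j\}$ is covered by $\{\ell(j),\dots,t\}$. Both parts of Lemma~\ref{lem:value}, together with $\Fl_i\leq\Fu_i$, now yield
\[
  u_i(X_i)-u_i(X_j\setminus\{r_j\})\geq\sum_{g=\ell(i)}^{\ell(j)-1}(c_{g+1}-c_g)\,\Fu_i(z_g)-\varepsilon U .
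\]
For each $g$ in this sum, Lemma~\ref{lem:closing} gives $z_g\geq\alpha_i$, so $\Fu_i(z_g)\geq\theta$. By \eqref{eq:errors} and $b_j-b_i\leq C$, the right-hand side is at least
\[
  \theta(b_j-b_i)-\varepsilon U\geq b_j-b_i-\tfrac12-\tfrac14>b_j-b_i-1 .
\]
The left-hand side and $b_j-b_i$ are integers, so (R1) holds.

\emph{Case 2 ($b_i>b_j$).}
We go through the resources of $X_j\setminus\{r_j\}$ in the order in which they were picked. A resource picked in step $s$ is matched with a still unmatched resource that $i$ picked in steps $1,\dots,s-1$, if there is one. Otherwise, it is put into $X^*$. Each matched resource of $j$ was available when $i$ picked its partner. Therefore
\[
  u_i(X_i)\geq u_i(X_j\setminus(X^*\cup\{r_j\})).
\]

We show that $X^*$ is covered by $G\coloneqq\{\ell(j),\dots,\ell(i)-1\}$. Note that $D_G=W_j-W_i$ is nonnegative and nondecreasing. Fix $s\in[K]$. If no element of $X^*$ is picked in steps $1,\dots,s$, there is nothing to show. Otherwise, let $s'\leq s$ be the step of the last such element. When this element was put into $X^*$, all $N_i(s'-1)$ resources that $i$ picked before step $s'$ were already matched. Their partners are distinct resources of $X_j\setminus(X^*\cup\{r_j\})$ picked by step $s'$. So the number of elements of $X^*$ picked in steps $1,\dots,s$ is at most
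\[
  N_j(s')-1-N_i(s'-1)\leq W_j(s'-1)+\varepsilon-W_i(s'-1)\leq D_G(s-1)+\varepsilon .
\]
Here we used Lemma~\ref{lem:count} and, for $s'=1$, the equality $N_i(0)=W_i(0)=0$.

Now let $k\succeq w(i)$. Then $\beta_k\geq\beta_{k'}$ for all $k'\in L_{\leq\ell(i)-1}$. By Lemma~\ref{lem:closing}, every $g\in G$ has $z_g\leq\beta_k$, and so
\[
  \Fl_k(z_g)\leq\Fl_k(\beta_k-1)+\frac UK<\theta+\frac UK .
\]
Moreover, $\sum_{g\in G}d_g\leq b_i-b_j$ and $b_i-b_j\geq1$. Lemma~\ref{lem:value}(b) and \eqref{eq:errors} give
\[
  u_k(X^*)\leq(b_i-b_j)\Big(\theta+\frac UK+\varepsilon U\Big)\leq(b_i-b_j)\Big(1-\frac1{8C}\Big)<b_i-b_j .
\]
Thus (R2) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:normal} and~\ref{lem:fair}, it suffices to show that Algorithm~\ref{alg:main} ends, in polynomial time, with an admissible control $p^+$ such that $N(p^+)=m$.

\emph{Initialization.}
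Both initial controls are admissible. If $p_0=0$, the plan of every ticket has water line $0$. Then all credits vanish and $N(p)=0$, so $p^-$ is short. If $p_0=KM$, the plan of every ticket has water line $C$. Then $W_j(K;z^\sigma)\geq d_t(z^\sigma)=m$ for all $j$ and $\sigma$, and all tickets $(j,q)$ with $q<m$ are served. So $p^+$ is long.

\emph{Bisection.}
Suppose that $\textsc{Bisect}(g)$ is called when $p^-$ is short, $p^+$ is long, both are admissible, and $p^-_{<g}=p^+_{<g}$. For $g\geq1$, both $p^-_g$ and $p^+_g$ lie in the interval $I(p^-_{<g})$, and so does their rounded midpoint. For $g=0$, admissibility places no constraint on the coordinate. Hence $x$ is admissible, and each iteration preserves all these properties. After $O(\log(KM))$ iterations, the procedure stops, and $p^-_{<g+1}$ and $p^+_{<g+1}$ are close.

\emph{Main loop.}
We regard Line~\ref{line:first} as iteration $0$. We claim that after iteration $g$, the control $p^-$ is short, $p^+$ is long, both are admissible, and $p^-_{<g+1}$ and $p^+_{<g+1}$ are close. For $g=0$, this was just shown. For $g\geq1$, the prefixes of length $g$ are close by induction. So the number $y$ in Line~\ref{line:common} exists by Lemma~\ref{lem:stable}, and $x^-$ and $x^+$ are admissible. In the first two branches, the new pair consists of a short and a long control with the same prefix of length $g$, and bisection establishes the claim. In the third branch, $x^-$ is short and $x^+$ is long. Their prefixes of length $g+1$ arise from close prefixes by appending the same number, so they are close as well.

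After iteration $t-1$, the controls $p^-$ and $p^+$ are close, and $N(p^-)<m\leq N(p^+)$. Lemma~\ref{lem:stable} now gives $N(p^+)=m$.

\emph{Running time.}
The number $K$ may be exponential in the input size, but we never go through the steps one by one. The step in which a ticket is served can be found by binary search over $[K]$. We then sort the served tickets and carry out at most $M$ picks. The functions $\fu_k$ and $\fl_k$ change only in steps with a pick, so each has at most $M+1$ constant pieces. Hence the clocks can be evaluated in polynomial time, and $\alpha_k$ and $\beta_k$ can be found by binary search. The algorithm calls \textsc{Extend} $O(t\log(KM))$ times. Each call, together with the test whether its result is short, needs at most $t$ executions. Since $M$ and $\log K$ are polynomial in the input size, so is the total running time.
\end{proof}

The proof of Lemma~\ref{lem:fair} also constructs the ranking, the resources $r_j$ and the sets $X^*$. The algorithm can therefore output a certificate of fairness along with the allocation.

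\section{Discussion}

For nonnegative additive utilities, the exempt resources in min-EF1-init need not be valued one by one. A single agent can vouch for all the sets that a better-off agent is asked to disregard. This does not weaken the guarantee (C1) for worse-off agents, it still removes only one resource, and it keeps the running time polynomial.

\paragraph{Limitations}
Like min-EF1-init, our notion assumes that utilities can be compared across agents. It also inherits a weakness pointed out by \citet{bk}: a witness who values almost all resources at zero can vouch for a very unbalanced allocation. Moreover, our algorithm is less simple than round-robin, since it evaluates many picking sequences before it settles on one.

\paragraph{Directions for Future Work}
It would be useful to have a procedure that achieves \eqref{eq:bundle} in a single pass. By Proposition~\ref{prop:rr}, it cannot always produce a staggered picking sequence. Another question concerns submodular utilities. For these, \citet{bk} show that min-EF1-init can fail and suggest looking for a version based on marginal utilities. Our proof of the Overlap Lemma needs each agent's order of preference to be independent of her earlier picks, so a single-witness guarantee in that setting would require a further idea.

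\end{document}
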